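# A Short Proof of the Saving Law for Oracle Block Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking a cross-covariance block by block can reduce the number of paired cells needed to estimate it. A recent study expressed this saving, for the best fixed shrinkage factors, through the shares of dependence and noise in the blocks. We give a short proof of that law for fixed axes, a continuous budget and independent, identically distributed cross-products with finite, positive noise in each block. The saving is an average of the blocks' ratios of dependence share to noise share, weighted by the error left in each block. Its closed form and chi-squared limit follow at once. Under finite fourth moments of the cross-products, we also bound the difference between the root mean-squared errors of estimated and oracle shrinkage. Both are the same James–Stein rule, applied with two unbiased estimates of the noise, so one elementary inequality compares them.

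## Introduction

The covariance between RNA and protein is observed only in cells measured for both. Cells measured for one modality can still supply axes in which that covariance is easier to estimate. The study *Estimating Cross-Modal Dependence with Fewer Paired Cells*¹ rotates the paired cells' average cross-product onto such axes, cuts it into blocks and applies a James–Stein factor² to each. We take its main theorem to be the result it calls the law (its Proposition S10), which gives the saving under the best fixed factors. The law rests on a companion result (its Proposition S9), which gives the error of these oracle factors and compares them with estimated ones.

Earlier work compares estimated and oracle factors in two main ways. Some authors use Stein's identity for Gaussian noise³⁻⁵ or extend it through Stein kernels⁶. Others treat the factor as a ratio of random quantities, estimate each and control the ratio asymptotically⁷˒⁸. Finite-sample bounds for related estimators have also been obtained from concentration inequalities⁹. Closest to our argument is that of Ledoit and Wolf⁷, from whom we take the plan of bounding the mean-squared distance between the two estimators.

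Here we show that each result follows from one observation. First, the dependence that the oracle recovers in a block is an explicit multiple of the dependence that it misses, and summing over blocks gives the law. Second, the oracle is itself a James–Stein estimator, so no random ratio needs to be analysed. We assume fixed axes and independent, identically distributed cross-products, with finite second moments for the first result and finite fourth moments for the second. No proof below relies on a cited result.

The supplement of ref. 1 was not available to us, so our statements follow its main text. That text describes the bound in Proposition S9 without displaying it, and we supply an explicit one.

## Results

### The saving is an average weighted by the remaining error

Let $X_1,\dots,X_B$ be the rotated cross-products of $B$ paired cells, independent and identically distributed with mean $\theta\neq0$. The axes, centring, scaling and blocks are fixed; if they come from independent unpaired cells, we condition on those cells. Norms are Frobenius norms, which the rotation preserves. Different blocks may be dependent.

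In block $b$, write $\theta_b$ for the mean and $A_b$ for the average over cells, and put

$$
r_b^2=\|\theta_b\|^2,\qquad \tau_b=E\|X_{1b}-\theta_b\|^2,\qquad t_b=\frac{\tau_b}{B},\qquad q_b=\frac{t_b}{r_b^2+t_b}.
$$

We assume $0<\tau_b<\infty$. With totals $r^2=\sum_b r_b^2$ and $\tau=\sum_b\tau_b$, the dependence shares, noise shares, their ratios and the rescaled budget are

$$
w_b=\frac{r_b^2}{r^2},\qquad \pi_b=\frac{\tau_b}{\tau},\qquad \ell_b=\frac{w_b}{\pi_b},\qquad z=\frac{Br^2}{\tau}.
$$

Thus $q_b=1/(1+z\ell_b)$. Let $\pi_+$ be the total noise share of the blocks with $w_b>0$.

The oracle $\theta^*$ multiplies each $A_b$ by the fixed number that minimizes the expected squared error. Its recovery is $\rho=1-E\|\theta^*-\theta\|^2/r^2$. The saving $S$ is the budget at which the single-block oracle reaches a given recovery, divided by the budget at which $\theta^*$ does. In this ratio, budgets range over the positive reals.

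**Theorem 1 (the law).** *In this setting:*

*(a) The oracle is $\theta_b^*=(1-q_b)A_b$, with expected squared error*

$$
q_br_b^2=\frac{r_b^2\tau_b}{Br_b^2+\tau_b}.
$$

*(b) Each recovery in $(0,1)$ is reached at exactly one $z>0$, where*

$$
\rho=\sum_b\frac{zw_b^2}{zw_b+\pi_b},\qquad
S=\frac{\sum_b w_bq_b\,\ell_b}{\sum_b w_bq_b}
=\frac{\sum_b w_b^2/(zw_b+\pi_b)}{\sum_b w_b\pi_b/(zw_b+\pi_b)}. \tag{1}
$$

*(c) The saving is non-increasing in the recovery. With $\chi^2(w\|\pi)=\sum_b(w_b-\pi_b)^2/\pi_b$,*

$$
\lim_{\rho\to0}S=1+\chi^2(w\|\pi),\qquad \lim_{\rho\to1}S=\frac1{\pi_+}.
$$

*At every recovery $S\ge1$, with equality if and only if $w=\pi$.*

*(d) With $\pi$ fixed, moving dependence share from one block to another whose ratio $\ell$ is at least as large strictly increases the saving at every recovery. Merging blocks cannot increase it.*

For example, take $w=(0.8,0.2)$ and $\pi=(0.2,0.8)$, so that the ratios are $4$ and $1/4$. At $z=1$ both weights $w_bq_b$ equal $0.16$. The recovery is then 68%, and the saving is the plain average of the two ratios, $17/8$.

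### The oracle is a James–Stein estimator with another noise estimate

For $u\ge0$, define the James–Stein rule with noise level $u$ by

$$
J_u(a)=\Big(1-\frac{u}{\|a\|^2}\Big)_+a,\qquad J_u(0)=0 .
$$

For $B\ge2$, the implemented block estimator¹ is

$$
\hat\theta_b=J_{\hat t_b}(A_b),\qquad \hat t_b=\frac{1}{B(B-1)}\sum_i\|X_{ib}-A_b\|^2 .
$$

The oracle is the same rule with noise level $q_b\|A_b\|^2$. Both noise levels have expectation $t_b$, and their standard deviations (sd) control the distance between the estimators.

**Theorem 2 (estimated factors).** *Suppose in addition that $B\ge2$ and $E\|X_1\|^4<\infty$. Let $\lambda_b$ be the largest eigenvalue of the covariance of $X_{1b}$, and let $v_b=\operatorname{Var}\|X_{1b}-\theta_b\|^2$. Then*

$$
\big(E\|\hat\theta_b-\theta_b^*\|^2\big)^{1/2}\le\delta_b:=\frac{\operatorname{sd}(\hat t_b)+q_b\operatorname{sd}(\|A_b\|^2)}{\sqrt{t_b}}, \tag{2}
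$$

$$
\Big|\big(E\|\hat\theta-\theta\|^2\big)^{1/2}-\Big(\sum_b\frac{r_b^2\tau_b}{Br_b^2+\tau_b}\Big)^{1/2}\Big|\le\Big(\sum_b\delta_b^2\Big)^{1/2}, \tag{3}
$$

*and*

$$
\delta_b\le\frac{B}{B-1}\sqrt{\frac{2\lambda_b}{B}}+\frac2B\sqrt{\frac{v_b}{\tau_b}}. \tag{4}
$$

The unshrunk block has root mean-squared error $\sqrt{\tau_b/B}$. Bound (4) is small on this scale when the noise spreads over many directions ($\lambda_b\ll\tau_b$) and $B\gg v_b/\tau_b^2$.

### Random axes give nearly equal shares in large blocks

Ref. 1 also notes that the two sets of shares almost agree for random axes. The following statement makes this precise; neither theorem uses it.

**Proposition 3.** *Let the two sets of axes be independent, uniformly distributed orthogonal matrices of orders $p$ and $m$. If block $b$ has $k$ rows and $l$ columns, then $w_b$ and $\pi_b$ both have mean $d=kl/(pm)$ and variance at most $d^2\{(1+2/k)(1+2/l)-1\}$.*

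## Discussion

Writing the saving as an average explains both of its limits. With few cells almost nothing is recovered, so the remaining error is distributed like the dependence. With many cells it is distributed like the noise of the blocks that carry dependence.

The usual obstacle in analysing estimated factors is the random denominator $\|A_b\|^2$. Passing through the rule with the true noise level replaces it by a constant. The proof therefore needs no integration by parts, inverse moments, tail bounds or exceptional events, and the noise estimate may depend on the average that it shrinks.

The estimator and the law belong to ref. 1, and several other ingredients are classical. Theorem 1(a) is the standard oracle calculation³˒⁷. The inequality $S\ge1$ is equivalent to Milne's inequality¹⁰, and the monotonicity argument is the usual proof of Chebyshev's sum inequality¹⁰. The scalar form of $J_u$ is the non-negative garrote¹¹, and the moments behind (4) come from Hoeffding's decomposition¹², much as in ref. 8. Our contribution is the route through the two observations above.

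### Limitations

**Comparison with the source.** We could not compare our proofs line by line with those of ref. 1, or check that the constants in Theorem 2 are at least as good as those of its Proposition S9. We do not address its other propositions.

**Scope.** The law compares two oracles. Theorem 2 bounds an absolute difference in error, and does not imply that the implemented estimators attain the same saving. It excludes cell-type maps and the dependent cross-products produced by contrasts. For isotropic Gaussian noise of known variance, Stein's identity bounds the excess mean-squared error³˒⁵ more tightly than squaring (3) generally does.

### Conclusions

In the stated setting, the oracle saving is a weighted average of the ratios $w_b/\pi_b$. With finite fourth moments, the cost of estimating a block's factor is bounded by the fluctuations of two unbiased estimates of its noise.

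## Methods

### Proof of Theorem 1

*(a)* The average $A_b$ is unbiased and has total variance $t_b$. For a fixed multiplier $c$, therefore,

$$
E\|cA_b-\theta_b\|^2=(1-c)^2r_b^2+c^2t_b=q_br_b^2+(r_b^2+t_b)(c-1+q_b)^2 .
$$

The unique minimizer is $c=1-q_b$.

*(b)* Of the share $w_b$, the oracle misses $e_b=w_bq_b=w_b/(1+z\ell_b)$ and recovers $w_b-e_b=z\ell_be_b$. Hence $\rho=1-\sum_be_b$ rises continuously and strictly from 0 to 1 with $z$, and

$$
\frac{\rho}{1-\rho}=z\,\frac{\sum_be_b\ell_b}{\sum_be_b}. \tag{5}
$$

A single block has the same totals $r^2$ and $\tau$, and $\ell=1$. By (5), it needs the rescaled budget $\rho/(1-\rho)$. Dividing this by $z$ gives (1).

*(c)* As $z\to0$, $e_b\to w_b$, so $S\to\sum_bw_b^2/\pi_b=1+\chi^2(w\|\pi)$. As $z\to\infty$, $ze_b\to\pi_b$ in the blocks with $w_b>0$, and $e_b=0$ in the others, so $S\to1/\pi_+$.

Raising $z$ to $z'$ multiplies $e_b$ by $g(\ell_b)$, where $g(\ell)=(1+z\ell)/(1+z'\ell)$ is positive and strictly decreasing. Because $\sum_be_b(\ell_b-S)=0$, the new saving $S'$ satisfies

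$$
(S'-S)\sum_be_bg(\ell_b)=\sum_be_b\{g(\ell_b)-g(S)\}(\ell_b-S)\le0 .
$$

The inequality is strict unless all blocks with $w_b>0$ have the same ratio. Thus $S\ge1/\pi_+\ge1$, and $S=1$ requires both equal ratios and $\pi_+=1$, that is, $w=\pi$. Conversely, $w=\pi$ makes every ratio 1.

*(d)* Fix $z$ and freeze the multipliers at their oracle values. The relative error is

$$
\sum_b\{q_b^2w_b+(1-q_b)^2\pi_b/z\}.
$$

The transfer moves share to a block whose $q$ is no larger, so it cannot raise this sum. It also changes the unique minimizer, so optimizing again strictly lowers the error. Merging blocks forces their multipliers to be equal, which cannot lower the minimum. Both comparisons hold at every $z$, and neither change affects the single-block oracle. ∎

### Proof of Theorem 2

*Comparison of the estimators.* For $0\le u<u'$, consider $\|J_u(a)-J_{u'}(a)\|$ as a function of $s=\|a\|$. It is zero up to $s=\sqrt u$, increases as $s-u/s$ up to $s=\sqrt{u'}$ and then decreases as $(u'-u)/s$. Its maximum is therefore $(u'-u)/\sqrt{u'}$. Consequently, for all $a$, $u\ge0$ and $t>0$,

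$$
\|J_u(a)-J_t(a)\|\le\frac{|u-t|}{\sqrt t}. \tag{6}
$$

Fix a block and drop its index. We have $\hat\theta=J_{\hat t}(A)$ and, because $0<q\le1$, also $\theta^*=J_{q\|A\|^2}(A)$. Comparing each with $J_t(A)$ by (6) gives

$$
\|\hat\theta-\theta^*\|\le\frac{|\hat t-t|+\big|q\|A\|^2-t\big|}{\sqrt t}.
$$

The sample variance is unbiased, so $E\hat t=t$. Also $E(q\|A\|^2)=q(r^2+t)=t$. Taking $L^2$ norms proves (2). Summing the squares over blocks bounds the $L^2$ distance between the full estimators by $(\sum_b\delta_b^2)^{1/2}$. The triangle inequality and Theorem 1(a) then give (3).

*Evaluation of the constant.* Within the block, let $\xi_i=X_i-\theta$, with covariance $\Sigma$, and set

$$
L=\frac2B\sum_i\langle\theta,\xi_i\rangle,\qquad
M=\frac1{B^2}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle,\qquad
N=\frac1{B^2}\sum_i(\|\xi_i\|^2-\tau).
$$

Expanding the squares gives

$$
\|A\|^2=r^2+t+L+M+N,\qquad \hat t=t+N-\frac{M}{B-1}.
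$$

A product in which some $\xi_i$ occurs exactly once has expectation zero. Hence $E(LM)=0$ and, using $\operatorname{tr}\Sigma^2\le\lambda\tau$,

$$
EL^2\le\frac{4r^2\lambda}{B},\qquad
EM^2=\frac{2(B-1)\operatorname{tr}\Sigma^2}{B^3}\le\frac{2t\lambda}{B},\qquad
EN^2=\frac v{B^3}.
$$

Because $t(2r^2+t)\le(r^2+t)^2$,

$$
q^2E(L+M)^2\le\frac{2\lambda}{B}\,q^2(2r^2+t)\le\frac{2t\lambda}{B}.
$$

Adding the $L^2$ norms of $q(L+M)$, $M/(B-1)$, $qN$ and $N$ yields

$$
\delta\sqrt t\le\Big(1+\frac1{B-1}\Big)\sqrt{\frac{2t\lambda}{B}}+2\sqrt{\frac v{B^3}},
$$

which is (4). ∎

### Proof of Proposition 3

Let $U$ and $V$ be the random axes. For a fixed matrix $Z\neq0$, let $h(Z)$ be the fraction of $\|Z\|^2$ that lies in block $b$ of $U^{\mathsf T}ZV$.

The squared length of $k$ coordinates of a uniform unit vector in $\mathbb R^p$ has mean $k/p$ and second moment

$$
\frac{k(k+2)}{p(p+2)}\le\Big(\frac kp\Big)^2\Big(1+\frac2k\Big).
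$$

By the singular value decomposition of $Z$, the fraction of $\|Z\|^2$ in the $k$ chosen rows of $U^{\mathsf T}Z$ is a convex combination of such variables. It has the same mean and, by convexity, obeys the same second-moment bound. Conditionally on $U$, apply this argument to the columns of those rows. We obtain

$$
Eh(Z)=d,\qquad Eh(Z)^2\le d^2(1+2/k)(1+2/l).
$$

In the unrotated coordinates, $w_b=h(\theta)$, and $\pi_b$ is the average of $h(X_1-\theta)$ under the weight $\|X_1-\theta\|^2/\tau$. This weight does not depend on the axes, so both shares have the same mean and obey the same second-moment bound. ∎

## Data and code availability

No data or code were used.
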